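\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Reduce}{\textsc{Reduce}}

\begin{document}

\title{A Quasi-Polynomial Algorithm for Matchings\\ with Delta-Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of selecting edges of a graph so that, at every vertex, the selected edges form a feasible set of a given delta-matroid. For arbitrary delta-matroids, given as explicit lists, we solve this unweighted problem in deterministic time \(N^{O(\log N)}\), where \(N\) is the input size. Consequently, every Boolean constraint satisfaction problem with a finite language containing the constants, and with at most two occurrences per variable, is either NP-complete or solvable in quasi-polynomial time. Up to the difference between polynomial and quasi-polynomial time, this settles the case left open by Feder's classification.
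\end{abstract}

\section{Introduction}

In a cooperative \(b\)-matching game the players are the vertices of a graph \(G=(V,E)\). The value \(\nu(S)\) of a coalition \(S\) is the maximum weight of a set of edges of \(G[S]\) that meets each vertex \(v\) at most \(b_v\) times. The \emph{core} is the set of allocations \(p\in\mathbb{R}^V\) with \(p(V)=\nu(V)\) and \(p(S)\geq\nu(S)\) for all \(S\). Bir\'o et al.~\cite{BKPW} proved that testing core membership is co-NP-complete for \(b=3\). For \(b\leq2\), Sanit\`a and Verberk~\cite{SV} separate over the core in polynomial time, repairing an argument of~\cite{BKPW}, and they give a compact extended formulation.

The threshold between two and three is visible at a single player. Take unit weights and \(p=b/2\). The constraint of \(S\) is tight exactly when \(G[S]\) has a subgraph with degree \(b_v\) at each \(v\in S\). So we are looking for a subgraph of \(G\) with degree \(0\) or \(b_v\) at each vertex. For \(b_v\leq2\) the admissible edge sets at \(v\) form a delta-matroid, while for \(b_v=3\) they do not. Recall that a family \(D\) of subsets of a finite set is a \emph{delta-matroid}~\cite{Bouchet} if it satisfies the \emph{exchange axiom}:
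\begin{equation*}
\text{for all }\alpha,\beta\in D\text{ and }c\in\alpha\sd\beta\text{ there is }c'\in\alpha\sd\beta\text{ with }\alpha\sd\{c,c'\}\in D.
\end{equation*}
Here \(c'=c\) is allowed. A delta-matroid is \emph{even} if all its members have the same parity.

It is natural to ask whether this axiom alone makes the search tractable, when each player may impose any such condition on the set of her contracts. This leads to the \emph{delta-matroid edge constraint problem}:
\begin{center}
\emph{Given a multigraph and, for each vertex \(v\), a delta-matroid \(D_v\) on \(\delta(v)\),\\ find \(M\subseteq E\) with \(M\cap\delta(v)\in D_v\) for all \(v\), or decide that none exists.}
\end{center}
Throughout, each \(D_v\) is given as a list of incidence vectors, and \(N\) denotes the total size of the input. Some assumption of this kind is needed, since matroid parity is a special case and requires exponentially many oracle queries~\cite{JK}.

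The problem is the missing case in the classification of Boolean constraint satisfaction with two occurrences per variable. Feder~\cite{Feder} showed that, in the presence of constants, any relation that is not a delta-matroid makes the bound on occurrences irrelevant, so that Schaefer's dichotomy~\cite{Schaefer} applies. Polynomial algorithms are known for several classes of delta-matroids. These include degree constraints with gaps of length at most one~\cite{Cornuejols}, the compact, co-independent, local and binary classes~\cite{Istrate,Feder,DF}, and linear delta-matroids~\cite{GIM}. Kazda, Kolmogorov and Rol\'inek~\cite{KKR} solved the even case, and extended their algorithm to ``efficiently coverable'' delta-matroids, which can be replaced locally by even ones. They left the general case open. For weighted results on related classes see~\cite{DP,Kobayashi,Moemke}.

\paragraph{Our results}
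We give an algorithm for all delta-matroids.

\begin{theorem}\label{thm:main}
The delta-matroid edge constraint problem, with arbitrary delta-matroids given as lists, can be solved deterministically in time \(N^{O(\log N)}\).
\end{theorem}

There is no restriction on the degrees or on the graph. In particular, the problem is not NP-hard unless all of NP can be solved in quasi-polynomial time. Together with Feder's theorem, this gives the following classification.

\begin{theorem}\label{thm:dichotomy}
Let \(\Lambda\) be a finite set of Boolean relations that contains both constant unary relations. Consider the satisfiability problem over \(\Lambda\) in which every variable occurs at most twice. If \(\Lambda\) lies in one of Schaefer's tractable classes, or consists of delta-matroids, then the problem is solvable in time \(N^{O(\log N)}\). In all other cases it is NP-complete.
\end{theorem}

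In Section~\ref{sec:consequences} we also separate over the core of the simple games defined by such constraints. We do not obtain polynomial time, and we do not allow weights on the edges. Both questions remain open.

The algorithm does not contract blossoms. We let the two ends of an edge disagree, and call this a defect. We first show that it suffices to pass from two defects to at most one. Given two defects, we group the edges into classes that we have not been able to occupy with both defects at once. If one class contains most of the edges, we leave a defect there and recurse on the remaining edges. Otherwise we recurse on the classes, and show that the classes can be combined by looking at one vertex at a time. In both cases the recursive calls have at most half as many edges.

Moving a defect by the exchange axiom is standard~\cite{Feder,DF,KKR}. Trying every vertex at which the parity may change goes back to Cornu\'ejols~\cite{Cornuejols}, and is analogous to trying all endpoints of a path in~\cite{BKPW,SV}. Our classes play the role of the components in the Gallai--Edmonds theorem and its version for jump systems~\cite{Lovasz}. Keeping a list of near-solutions in place of contractions follows a matching algorithm in~\cite{LP}. The proof of Theorem~\ref{thm:main} is self-contained.

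\section{Walks and Tours}\label{sec:walks}

We assume that the graph has no loops, since a loop can be subdivided by a vertex that accepts both of its edges or neither. Each edge consists of two \emph{half-edges}, one at each end. We regard \(D_v\) as a family of subsets of the set \(H_v\) of half-edges at \(v\), and we identify a set of edges with the set of its half-edges. We write \(X+c\) for \(X\sd\{c\}\), and call this \emph{flipping} \(c\).

A \emph{configuration} is a set \(X\) of half-edges with \(X_v:=X\cap H_v\in D_v\) for all \(v\). An edge is \emph{defective} if exactly one of its halves is in \(X\), and that half is a \emph{defect}. The set of defects is \(\partial X\). Note that two configurations with a common defect agree on its edge. A \emph{solution} is a configuration without defects, and an instance is \emph{feasible} if it has a solution.

We use two operations on a set \(F\) of half-edges. To \emph{fix} \(F\), we keep only the members of each \(D_v\) that have prescribed values on \(F\), and then delete \(F\). To \emph{cut} \(F\), we replace each \(D_v\) by \(\{\alpha\setminus F:\alpha\in D_v\}\). Both operations preserve the exchange axiom, and neither increases the size. An instance with an empty list is infeasible. The \emph{\(F\)-fiber} of \(\alpha\in D_v\) is
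\[
\{\sigma\subseteq F\cap H_v:(\alpha\setminus F)\cup\sigma\in D_v\}.
\]
It depends only on \(\alpha\setminus F\).

Let \(c\in H_v\) lie on a defective edge of \(X\). If \(X+c\) is a configuration, flipping \(c\) is a \emph{stop}. It removes the defect. If \(c'\in H_v\setminus\{c\}\) and \(X+c+c'\) is a configuration, flipping \(c\) and \(c'\) is a \emph{pass} at \(v\). The pass is \emph{forced} if \(X+c\) is not a configuration. A pass either \emph{moves} the defect to the edge of \(c'\), or \emph{cancels} it against a defect on that edge. The reverse of a pass that moves a defect is again a pass.

\begin{lemma}\label{lem:walk}
Let \(X,Z\) be configurations and \(p\in\partial X\setminus\partial Z\). In polynomial time we can find a sequence of forced passes, possibly followed by a stop, that starts at \(X\), flips only half-edges in \(X\sd Z\), and has one of the following effects:
\begin{enumerate}[(a),nosep]
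\item \(p\) is removed by the stop;
\item \(p\) cancels against another defect in \(\partial X\setminus\partial Z\);
\item \(p\) is replaced by a defect in \(\partial Z\setminus\partial X\).
\end{enumerate}
All other defects stay where they are.
\end{lemma}
\begin{proof}
As long as the moving defect is not in \(\partial Z\), its edge has a half \(c\) on which the current configuration differs from \(Z\). We stop at \(c\) if possible. Otherwise the exchange axiom gives a forced pass \(c,c'\), where \(c'\) is also in the difference. If this pass cancels a defect, that defect is not in \(\partial Z\), because the configurations differ on its edge. Each step reduces the distance to \(Z\).
\end{proof}

We call this \emph{walking \(p\) towards \(Z\)}. Two consequences will be used repeatedly.
\begin{enumerate}[(W1),nosep]
\item Given \(X\) and \(Z\), we can compute \(Z'\) with \(\partial Z'\subseteq\partial X\) and \(|\partial Z'|\leq|\partial Z|\). To do so, walk the defects in \(\partial Z\setminus\partial X\) towards \(X\), one after another.
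\item If \(\partial Z\subseteq\partial X\), then every walk from \(X\) towards \(Z\) ends with a stop or a cancellation.
\end{enumerate}

The next lemma transfers moves from a cut instance to the original one.

\begin{lemma}\label{lem:lift}
Let \(D'_v\) be obtained from \(D_v\) by cutting \(F\). Let \(\alpha\in D_v\), \(\gamma=\alpha\setminus F\) and \(c\in H_v\setminus F\).
\begin{enumerate}[(a),nosep]
\item If \(\gamma+c\in D'_v\), then \(\alpha+c\in D_v\), or \(\alpha+c+c'\in D_v\) for some \(c'\in F\).
\item If \(\gamma+c\notin D'_v\) and \(\gamma+c+c'\in D'_v\), where \(c'\in H_v\setminus F\) and \(c'\neq c\), then \(\alpha+c+c'\) is in \(D_v\) and has the same \(F\)-fiber as \(\alpha\).
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the exchange axiom at \(c\), from \(\alpha\) towards a member of \(D_v\) that equals \(\gamma+c\) outside \(F\).

For (b), take any \(\sigma,\tau\subseteq F\) such that \(\gamma\cup\sigma\) and \((\gamma+c+c')\cup\tau\) are in \(D_v\). No member of \(D_v\) equals \(\gamma+c\) outside \(F\). So the exchange at \(c\) from the first set towards the second must also flip \(c'\), which gives \((\gamma+c+c')\cup\sigma\in D_v\). Likewise, the exchange at \(c'\) from the second set towards the first must also flip \(c\), which gives \(\gamma\cup\tau\in D_v\).
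\end{proof}

A \emph{tour} is a sequence of configurations \(Y_0,\ldots,Y_T\) with two properties. Each configuration equals its predecessor or arises from it by a pass that moves a defect. Moreover, every edge is defective in at least one of the configurations. A tour attracts every configuration with the same number of defects, in the following sense.

\begin{lemma}\label{lem:coupling}
Let \(Y_0,\ldots,Y_T\) be a tour and let \(X\) be a configuration with \(|\partial X|=|\partial Y_0|\). In time polynomial in \(N\) and \(T\) we can find one of the following:
\begin{enumerate}[(a),nosep]
\item a sequence of forced passes from \(X\) to \(Y_T\);
\item a sequence of forced passes, possibly followed by a stop, from \(X\) to a configuration with fewer defects.
\end{enumerate}
\end{lemma}
\begin{proof}
We perform a series of walks. If any of them ends with a stop or a cancellation we have (b), so assume this never happens. First walk the defects of \(X\) towards \(Y_0\), obtaining \(X_0\) with \(\partial X_0=\partial Y_0\). Suppose we have \(X_t\) with \(\partial X_t=\partial Y_t\). If \(Y_{t+1}=Y_t\), put \(X_{t+1}=X_t\). Otherwise the tour moves a defect \(p\) to \(p'\). We walk \(p\) from \(X_t\) towards \(Y_{t+1}\), obtaining \(X_{t+1}\) with \(\partial X_{t+1}=\partial Y_{t+1}\).

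We claim that \(X_t\) and \(Y_t\) agree on every edge that is defective in one of \(Y_0,\ldots,Y_t\). This is clear for \(t=0\). In the step to \(t+1\), the two configurations end up agreeing on the edge of \(p'\), since \(p'\) is a common defect. They agree on the edge of \(p\) after the first flip of the walk. On all other edges the tour does not change. Finally, a walk never flips a half-edge on which it already agrees with its target. This proves the claim, and hence \(X_T=Y_T\).
\end{proof}

\section{Reducing to Two Defects}\label{sec:reduction}

The algorithm consists of two procedures that call each other. \Solve{} finds a solution or reports infeasibility. \Reduce{} receives an instance together with a configuration with two defects. It returns a configuration with at most one defect, or correctly reports infeasibility. Let \(m\) denote the number of edges.

\begin{lemma}\label{lem:solve}
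\Solve{} can be implemented in polynomial time, using polynomially many calls to \Reduce{} on instances of size at most \(N\) with at most \(m\) edges.
\end{lemma}
\begin{proof}
For any instance, we can find a configuration with at most one defect, or detect infeasibility, as follows. Cut all edges, and restore them one at a time. Restoring an edge creates at most one defect, and whenever there are two defects we call \Reduce. If an intermediate instance is infeasible, then so is the given one. We call this the \emph{rough procedure}.

Apply it to the input, and suppose that it returns a configuration \(Y\) with one defect. We maintain a set \(A\) of edges, and a tour from \(Y\) back to \(Y\) in the instance obtained by fixing the edges outside \(A\) as in \(Y\). Initially \(A\) consists of the defective edge. Each round finds a solution, proves infeasibility, or enlarges \(A\).

Call \(\alpha\in D_v\) a \emph{candidate} if \(\alpha\sd Y_v\) contains an odd number of half-edges in \(A\) and at most one half-edge outside \(A\). Let \(I_\alpha\) be the instance with edge set \(A\) in which the choice at \(v\) must be \(\alpha\), and all half-edges outside \(A\) at other vertices are fixed as in \(Y\).

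If the input has a solution, then some \(I_\alpha\) is feasible. Indeed, walk from \(Y\) towards the solution, until the walk stops or first flips a half-edge outside \(A\). Say that this happens at \(v\), and let \(\alpha\) be the resulting set at \(v\). The last move flips one half-edge in \(A\), and every earlier move flips two half-edges in \(A\) at a single vertex. So \(\alpha\) is a candidate, and no edge of \(A\) is left defective.

We therefore run the rough procedure on \(I_\alpha\) for each candidate. If all runs detect infeasibility, the input is infeasible. Otherwise we get a configuration \(Z\) of the input with \(Z_v=\alpha\) and at most one defect in \(A\). Outside \(A\) it agrees with \(Y\), except possibly on one half-edge \(f\).

Suppose \(Z\) has a defect in \(A\). Cut \(f\), if it exists, and fix the other half-edges outside \(A\) as in \(Y\). Apply Lemma~\ref{lem:coupling} to \(Z\) and our tour in this instance. Outcome (a) is impossible, since passes preserve the parity of \(|Z_v\cap A|\), and this parity differs from that of \(|Y_v\cap A|\). So outcome (b) removes the defect.

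In either case we now have a configuration of the input that has no defect in \(A\), and agrees with \(Y\) outside \(A\) except possibly on \(f\). If it is not a solution, its only defect is on the edge of \(f\). Walk from \(Y\) towards it. This walk either ends in a solution, or reaches the edge of \(f\) through edges of \(A\). In the latter case, we add that edge to \(A\) and append the walk and its reverse to the tour. There are at most \(m\) rounds, and the tour has length \(O(m^2)\).
\end{proof}

We will also need to minimize the number of defects.

\begin{lemma}\label{lem:min}
A configuration with the minimum number of defects can be found in polynomial time, using polynomially many calls to \Solve{} on instances of size at most \(N\) with at most \(m\) edges.
\end{lemma}
\begin{proof}
Let \(X\) be any configuration. If it is not optimal, then by (W1) and (W2) we can remove one or two of its defects while keeping the others and creating no new ones. So, for each choice of one or two defects, we fix the other defective edges as in \(X\) and call \Solve. We repeat this as long as \(X\) improves.
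\end{proof}

\section{Removing One of Two Defects}\label{sec:two}

This section proves the following lemma.

\begin{lemma}\label{lem:reduce}
\Reduce{} can be implemented in polynomial time, using polynomially many calls to \Solve{} on instances of size at most \(N\) with at most \(m/2\) edges.
\end{lemma}

Let \(I\) be the instance and \(Y\) the given configuration. We maintain a set of \emph{known} pairs of edges. For each known pair we store a configuration whose defective edges are exactly this pair. Initially only the pair of \(Y\) is known.

We make \emph{progress} if we find a configuration of \(I\) with at most one defect, or one with two defects whose pair is not known. In the first case we are done. In the second case we store the configuration and start a new round. There are fewer than \(m^2\) rounds. Hence it suffices to describe one round, and to show that \(I\) is infeasible if the round makes no progress. From now on, we assume that none of the configurations we compute gives progress.

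\paragraph{The classes}
Call an edge \emph{reached} if it is in a known pair, and let \(U\) be the set of all other edges. Suppose that \(\{e,f\}\) and \(\{g,g'\}\) are known, that \(g\notin\{e,f\}\), and that neither \(\{g,e\}\) nor \(\{g,f\}\) is known. Start from the configuration stored for \(\{g,g'\}\), and walk the defect on \(g'\) towards the one stored for \(\{e,f\}\). Every outcome of Lemma~\ref{lem:walk} is progress. So this situation does not occur. It follows that the reached edges split into \emph{classes} \(C_1,\ldots,C_r\) such that a pair of reached edges is known exactly when its edges lie in different classes. In particular, it is progress to move a defect into \(U\), or into the class of the other defect.

Consider any configuration with defects \(p\) and \(q\) in different classes, and a reached edge \(f\) outside the class of \(p\). We can move \(q\) to \(f\) while leaving \(p\) in place, by walking \(q\) towards the configuration stored for \(f\) and the edge of \(p\).

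In this way we obtain from \(Y\), for each \(j\), a configuration \(Y^j\) with a defect in \(C_j\). We take \(Y^j=Y\) if \(Y\) already has such a defect. Starting from \(Y^j\), we keep the defect in \(C_j\) in place. We move the other defect to every reached edge outside \(C_j\) in turn, each time returning by the reverse passes. Call the resulting sequence \(\cT^j\). All its configurations agree with \(Y\) on \(U\). After cutting \(U\cup C_j\), it is a tour with one defect that ends at \(Y^j\).

\paragraph{A large class}
Suppose that some class \(C_j\) has more than \(m/2\) edges. If \(I\) has a solution, walk the defect of \(Y^j\) that lies outside \(C_j\) towards it, until the walk stops or first flips a half-edge of \(C_j\). The result has no defect outside \(C_j\), and differs from \(Y^j\) in at most one half-edge of \(C_j\).

We try each of these at most \(2m+1\) ways to fix \(C_j\), and call \Solve{} on the remaining edges, of which there are fewer than \(m/2\). A successful call gives a configuration with at most two defects, all in \(C_j\), and this is progress. If no call succeeds, then \(I\) is infeasible.

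\paragraph{Small classes}
For the rest of the section, assume that every class has at most \(m/2\) edges. Let \(I_j\) be the instance obtained by fixing all edges outside \(C_j\) as in \(Y^j\). Its list at \(v\) is the \(C_j\)-fiber of \(Y^j_v\), which we denote by \(K_{j,v}\). We call \Solve{} on each \(I_j\). A solution of \(I_j\) would remove one defect from \(Y^j\), so every \(I_j\) is infeasible.

\begin{lemma}\label{lem:fiber}
Let \(X\) be a configuration with two defects that agrees with \(Y\) on \(U\) and has a defect in \(C_j\). In polynomial time we can make progress, or verify that the \(C_j\)-fiber of \(X_v\) is \(K_{j,v}\) for every \(v\). In the latter case, \(X\cap C_j\) is a configuration of \(I_j\) with one defect.
\end{lemma}
\begin{proof}
We may assume that the other defect is in another class. Cut \(F=U\cup C_j\), and apply Lemma~\ref{lem:coupling} to \(X\) and \(\cT^j\). By Lemma~\ref{lem:lift}(b), the forced passes can be carried out in \(I\), and they preserve all \(F\)-fibers.

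In outcome (a), therefore, \(X\) and \(Y^j\) have the same \(F\)-fibers. Since they agree on \(U\), they also have the same \(C_j\)-fibers. In outcome (b) the sequence ends with a stop, as there is only one defect outside \(F\). By Lemma~\ref{lem:lift}(a), this gives a stop or a pass into \(F\) in \(I\). Either one is progress.
\end{proof}

We apply this test, for both defects, to every configuration of the sequences \(\cT^j\), and to every configuration of \(I\) produced by the simulation in the proof of Lemma~\ref{lem:local} below.

Say that \(C_l\) is \emph{absorbed at \(v\)} in \(X\) if \(X\) has no defect in \(C_l\), and \(X_w\cap C_l\in K_{l,w}\) for all \(w\neq v\). Since \(I_l\) is infeasible, a class is absorbed at no more than one vertex. Lemma~\ref{lem:fiber} gives the following fact about the tested configurations.
\begin{enumerate}[(A),nosep]
\item If a defect leaves a class by a pass at \(v\), then the class is absorbed at \(v\) afterwards. If a defect enters a class by a pass at \(v\), then the class was absorbed at \(v\) before.
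\end{enumerate}
Every class holds a defect at some time in \(\cT^j\). Hence, at all times in \(\cT^j\), each class either holds a defect or is absorbed at a unique vertex.

\paragraph{Counting defects around one vertex}
Fix a vertex \(v\). For \(\beta\subseteq H_v\) and a class \(C_l\) that meets \(H_v\), let \(\varphi_l(\beta)\) be the minimum number of defects in \(I_l\) after replacing the list \(K_{l,v}\) by \(\{\beta\cap C_l\}\). Put
\[
\varphi(\beta)=\sum_{l:\,C_l\cap H_v\neq\emptyset}\varphi_l(\beta).
\]
Using Lemma~\ref{lem:min}, we compute these numbers and corresponding configurations for all \(\beta\in D_v\). Each call involves at most \(m/2\) edges.

Flipping one half-edge of \(C_l\) changes \(\varphi_l\) by at most one. Also, \(\varphi_l(\beta)\geq1\) whenever \(\beta\cap C_l\in K_{l,v}\). For \(X\) in \(\cT^j\) it follows that
\begin{equation}\label{eq:zeroone}
\varphi_l(X_v)=
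\begin{cases}
0,&\text{if \(C_l\) is absorbed at \(v\)},\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
Indeed, in the second case \(X_v\cap C_l\) extends to a configuration of \(I_l\) with one defect. If \(C_l\) is absorbed elsewhere, use a time just before or after the absorption.

These numbers count defects in a local instance. Fix \(j\), and let \(F\) be either \(U\) or \(U\cup C_j\). The instance \(L=L(v,F)\) contains the vertex \(v\), with \(F\) cut. For each class \(C_l\not\subseteq F\) that meets \(H_v\), it also contains the edges \(C_l\), and a private copy of each of their endpoints \(w\neq v\), with list \(K_{l,w}\). Thus the classes in \(L\) meet only at \(v\). The minimum number of defects in \(L\), when \(\beta\setminus F\) is chosen at \(v\), is the sum of \(\varphi_l(\beta)\) over the classes in \(L\).

Write \(\cT^j=(Y_0,\ldots,Y_T)\). We turn each \(Y_t\) into a configuration \(X_t\) of \(L\), class by class.
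\begin{itemize}[nosep]
\item If \(C_l\) holds a defect or is absorbed at \(v\), we use \(Y_t\cap C_l\).
\item If \(C_l\) is absorbed at \(w\neq v\), we use its values at the last time it held a defect, or at the first such time if there was none before \(t\). These values differ from \(Y_t\cap C_l\) in one half-edge, which is at \(w\).
\end{itemize}
So \(X_t\) has no defect in the classes absorbed at \(v\), and exactly one in each other class of \(L\). Call a defect of \(X_t\) \emph{live} if it is also a defect of \(Y_t\).

We claim that \(X_{t+1}\) equals \(X_t\), or arises from it by a pass that moves a defect to a live defect of \(X_{t+1}\). A pass of \(\cT^j\) at \(v\), or within a class of \(L\), is simply repeated in \(L\). A pass within any other class changes nothing. Now consider a pass at \(w\neq v\) from one class to another. The class that is left keeps its values in \(L\). The class that is entered was absorbed at \(w\), by (A). If it is in \(L\), its old and its new values in \(L\) each differ from its values in \(Y_t\) in one half-edge at \(w\). So they are equal, or differ by a pass at the copy of \(w\). This proves the claim. In particular, for \(F=U\cup C_j\) the sequence \((X_t)\) is a tour of \(L\).

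\begin{lemma}\label{lem:local}
In polynomial time we can make progress, or verify that for all \(v\), \(j\) and \(\beta\in D_v\),
\begin{align}
\varphi(\beta)&\geq\varphi(Y^j_v),\label{eq:all}\\
\varphi(\beta)-\varphi_j(\beta)&\geq\varphi(Y^j_v)-1\quad\text{if \(C_j\) meets \(H_v\)}.\label{eq:butone}
\end{align}
\end{lemma}
\begin{proof}
Suppose that an inequality fails. Take \(F=U\) for \eqref{eq:all}, and \(F=U\cup C_j\) for \eqref{eq:butone}. By \eqref{eq:zeroone}, the right-hand side is the number of defects of \(X_0\). So we have a configuration \(Z\) of \(L\) with fewer defects than \(X_0\). By (W1) we may assume that \(\partial Z\subsetneq\partial X_0\).

We first find a time \(t\), and modify \(Z\), so that \(\partial Z\subseteq\partial X_t\) and some live defect of \(X_t\) is not in \(\partial Z\). Fix \(s\in\partial X_0\setminus\partial Z\). We increase \(t\) while maintaining
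\[
s\in\partial X_t\quad\text{and}\quad\partial Z\subseteq\partial X_t\setminus\{s\}.
\]
If \(s\) is live, we are done. Otherwise, suppose that the next step moves a defect \(p\) to \(p'\), which is live in \(X_{t+1}\). If \(p\notin\partial Z\), we are done at time \(t+1\), since \(p'\notin\partial Z\). If \(p\in\partial Z\), then \(p\neq s\), and we walk \(p\) from \(Z\) towards \(X_{t+1}\). All other defects of \(Z\) are in \(\partial X_{t+1}\), so \(p\) disappears or is replaced by a defect of \(X_{t+1}\). If it is replaced by \(p'\), the invariant holds at time \(t+1\). If not, we are done at time \(t+1\). The process ends at the latest when \(\cT^j\) has a defect in the class of \(s\), because \(s\) is then live.

Now walk such a live defect from \(X_t\) towards \(Z\) in \(L\). By (W2), this walk ends with a stop or a cancellation. We simulate it in \(I\), starting from \(Y_t\), until it stops or first enters a class that has another defect in \(L\). Throughout the simulation, the configurations of \(L\) and \(I\) agree at \(v\) outside \(F\). They also agree on the class of the moving defect, and on all classes that have no defect in \(L\). The other classes of \(L\) remain as they were at time \(t\).

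A move at a copy of \(w\neq v\) is also valid in \(I\), by Lemma~\ref{lem:fiber}. A forced pass at \(v\) is valid in \(I\) by Lemma~\ref{lem:lift}(b). If the walk stops, we get a stop or a pass into \(F\) in \(I\), using Lemma~\ref{lem:lift}(a) if it stops at \(v\). This is progress.

Otherwise a pass at \(v\) enters a class that has another defect in \(L\). In \(I\), this class either holds the second defect or is absorbed at a vertex other than \(v\). The first case is progress. The second case contradicts (A), so the test of Lemma~\ref{lem:fiber} makes progress.
\end{proof}

This completes the description of a round. It remains to prove that \(I\) is infeasible if no progress has been made. By \eqref{eq:all}, the number \(n_v:=\varphi(Y^j_v)\) is the minimum of \(\varphi\) over \(D_v\), and so does not depend on \(j\).

\begin{lemma}\label{lem:minimizers}
Let \(\beta\in D_v\) agree with \(Y_v\) on \(U\) and satisfy \(\varphi(\beta)=n_v\). Then \(\varphi_j(\beta)\leq1\) for every class \(C_j\) that meets \(H_v\). If \(\varphi_j(\beta)=1\), then \(\beta\cap C_j\in K_{j,v}\).
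\end{lemma}
\begin{proof}
The first statement is \eqref{eq:butone}. For the second, take \(F=U\cup C_j\). The set \(\beta\setminus F\) extends to a configuration of \(L(v,F)\) with \(n_v-1\) defects. This is the number of defects in the tour \((X_t)\), and by \eqref{eq:butone} no configuration has fewer. Lemma~\ref{lem:coupling} therefore gives a sequence of forced passes from this configuration to \(X_T\). At \(v\), the configuration \(X_T\) equals \(Y^j_v\setminus F\). By Lemma~\ref{lem:lift}(b), the sets \(\beta\) and \(Y^j_v\) have the same \(F\)-fiber. Since they agree on \(U\), we get \(\beta\cap C_j\in K_{j,v}\).
\end{proof}

\begin{lemma}\label{lem:infeasible}
If no progress has been made, then \(I\) is infeasible.
\end{lemma}
\begin{proof}
We now write \(\varphi^v\) and \(\varphi^v_l\) to indicate the vertex. Call a configuration \(X\) \emph{balanced} if it has two defects, agrees with \(Y\) on \(U\), and satisfies \(\varphi^v(X_v)=n_v\) for all \(v\). The configuration \(Y\) is balanced, since it is one of the \(Y^j\).

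Let \(X\) be balanced, and call \((v,l)\) a \emph{zero} of \(X\) if \(C_l\) meets \(H_v\) and \(\varphi^v_l(X_v)=0\). By Lemma~\ref{lem:minimizers}, the number of zeros at \(v\) is the number of classes meeting \(H_v\) minus \(n_v\). So all balanced configurations have the same number of zeros. By \eqref{eq:zeroone} applied to \(Y\), this number is \(r-2\).

If a class \(C_l\) has no zero, then \(X\cap C_l\) is a configuration of \(I_l\) by Lemma~\ref{lem:minimizers}, and hence has a defect. There are \(r\) zeros and defects in total, and \(r\) classes. So each class has exactly one zero and no defect, or exactly one defect and no zero.

Consider a stop or a pass from \(X\) that starts by flipping \(c\in H_v\) on a defective edge of the class \(C_i\). Put \(\beta=X_v\). Since \(X\cap C_i\) is a configuration of \(I_i\) whose only defect is on the edge of \(c\), we have \(\varphi^v_i(\beta)=1\) and \(\varphi^v_i(\beta+c)=0\). Thus \(\varphi^v(\beta+c)=n_v-1\). By \eqref{eq:all}, the move is not a stop. So it is a pass, which also flips some \(c'\). There are three cases.
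\begin{itemize}[nosep]
\item If \(c'\in U\), then \(\varphi^v(\beta+c+c')=n_v-1\). This contradicts \eqref{eq:all}.
\item If \(c'\in C_j\) with \(j\neq i\) and \(\varphi^v_j(\beta)=1\), then \(\varphi^v(\beta+c+c')-\varphi^v_j(\beta+c+c')=n_v-2\). This contradicts \eqref{eq:butone}.
\item Otherwise \(c'\) is in \(C_i\) or in a class with a zero at \(v\). Then the edge of \(c'\) is not defective, so the pass moves the defect. Also \(\varphi^v(\beta+c+c')\leq n_v\), with equality by \eqref{eq:all}.
\end{itemize}
Hence every move from a balanced configuration is a pass to another balanced configuration. But if \(I\) had a solution, a walk from \(Y\) towards it would end with a stop or a cancellation.
\end{proof}

Each round computes polynomially many configurations and makes polynomially many calls to \Solve, all on at most \(m/2\) edges. The instances in these calls are obtained from \(I\) by fixing half-edges and shortening lists to a single member, so they have size at most \(N\). This proves Lemma~\ref{lem:reduce}.

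\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(R(m)\) be the maximum running time of \Solve{} on instances of size at most \(N\) with at most \(m\) edges. For \(m\leq1\) there is no configuration with two defects, so \(R(m)\) is polynomial in \(N\). By Lemmas~\ref{lem:solve} and~\ref{lem:reduce}, there is an absolute constant \(\kappa\) such that
\[
R(m)\leq N^{\kappa}\bigl(1+R(\lfloor m/2\rfloor)\bigr).
\]
Since \(m\leq N\), this gives \(R(m)=N^{O(\log N)}\).
\end{proof}

\section{Consequences}\label{sec:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Schaefer's tractable classes are solvable in polynomial time without any bound on occurrences. Suppose that all relations in \(\Lambda\) are delta-matroids. View the constraints as vertices and the variables that occur twice as edges, and cut the variables that occur once. Then Theorem~\ref{thm:main} applies.

In the remaining case \(\Lambda\) contains both constants and a relation that is not a delta-matroid. Feder~\cite{Feder} proved that the problem with at most two occurrences per variable is then polynomially equivalent to the unrestricted problem over \(\Lambda\). The latter is NP-complete by~\cite{Schaefer}.
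\end{proof}

Finally, we return to cooperative games. Let each player \(v\) have a listed delta-matroid \(D_v\ni\emptyset\) of admissible sets of contracts. One player also has an outside order, represented by an extra half-edge in the ground set of her delta-matroid. Put \(\nu(S)=1\) if \(S\) contains this player and there is a set of edges of \(G[S]\) that, together with the order, is admissible for every member of \(S\). Put \(\nu(S)=0\) otherwise.

\begin{corollary}
For these games, we can evaluate \(\nu\) and separate over the core in time \(N^{O(\log N)}\).
\end{corollary}
\begin{proof}
To evaluate \(\nu(S)\), fix the order as present and all edges outside \(G[S]\) as absent, and apply Theorem~\ref{thm:main}. Given an allocation \(p\), first check \(p(V)=\nu(V)\) and \(p\geq0\); a negative entry violates the constraint of a single player. Suppose both hold. If \(\nu(V)=0\), then \(p=0\) is in the core, since \(\nu\) is monotone. If \(\nu(V)=1\), a constraint is violated exactly when some coalition of value one omits a player \(i\) with \(p_i>0\). By monotonicity, this happens exactly when \(\nu(V\setminus\{i\})=1\) for such a player, and then \(V\setminus\{i\}\) is a violating coalition.
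\end{proof}

\end{document}
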